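# Phase Bounds and the Effective Order of $N$-Port Networks under General Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connections made of wires and ideal transformers preserve phase bounds. We show that these bounds also limit the dynamic complexity of the connected network, whatever the number of components and their time constants.

Consider connections of first-order one-ports with phases in $[\alpha,\beta]\subsetneq[-\pi/2,\pi/2]$, where $\alpha<0<\beta$. For a fixed number of external ports, the worst-case $H_\infty$ error of the best order-$r$ model of the scattering matrix has exact order $r^{-\gamma}$, where
$$\gamma=1-\frac4\pi\arctan\sqrt{\tan\frac{|\alpha|}2\,\tan\frac\beta2}.$$
The proof rests on an inequality for $n$-ports built from one kind of reactive element and constant multiports with phases in $[-\psi,\psi]$, $0<\psi<\pi/2$. Their Hankel singular values satisfy $\sum_k\sigma_k^{\pi/(\pi-2\psi)}\le n$, and both the exponent and the constant are sharp.

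Finally, we treat possibly non-passive multiport components of bounded order, whose phases lie in a common interval that contains zero and is shorter than $\pi$. Every connection of such components is within $\varepsilon$, at all frequencies, of a connection of a subset of them whose size is polynomial in $n$ and $1/\varepsilon$. This fails for intervals of length $\pi$.

## I. Introduction

A large electrical or mechanical network is usually observed through a few ports. Its interior consists of many simple components tied together by wires, transformers, or levers. Such ties are described by the confluences of Anderson, Duffin, and Trapp [2]. Building on the phases of complex matrices [3], [4], Chen, Chen, Chen, and Qiu [1] proved that every confluence preserves phase bounds. They proposed this as a scalable criterion for large networks, with phase serving as a quantitative measure of passivity.

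This raises a question: what does a phase bound say about a large network that passivity does not? Passivity places no limit on complexity. Resistors, inductors, capacitors, and transformers realize every rational positive real function [5], including lossless ones of any order, whose scattering functions admit no accurate reduced model. RC networks lie at the other extreme, since the sum of their Hankel singular values is at most the number of ports (cf. [6]). We obtain three results on the range in between. Ideal transformers are allowed throughout.

- For networks of constant sectorial multiports and one kind of reactive element, the phase bound determines exactly which power sums of the Hankel singular values stay bounded (Theorems 4.1 and 4.3).
- For networks of passive first-order one-ports, the phase interval determines the exact worst-case rate of order reduction (Theorems 4.2 and 4.3).
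- For components of any bounded order, a common phase interval containing zero and shorter than $\pi$ allows all but a bounded number of components to be discarded at any fixed accuracy. The threshold $\pi$ is exact (Theorems 5.1 and 5.2).

Network reduction has a long history. Passivity-preserving projection [8] and structured methods [9]–[11] reduce a given network, and their accuracy depends on its data. The closest a priori results concern the decay of Gramians and Hankel singular values. They depend on the spread of the spectrum or numerical range of the state matrix [12], [13], or require input and output operators that are not too unbounded [14]. They give faster decay when the time constants are confined to a fixed range, but they are not uniform over the classes considered here. The holomorphic width estimates of [15] require a set of coefficient functions with decaying widths, which phase-bounded components need not provide.

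Several ingredients of our proofs are classical:

- analytic dependence on component values, familiar from the theory of composites [17], and complex interpolation of Schatten norms [16];
- the Wiener–Hopf factorization of a jump symbol [18], which we combine with widely separated scales in the spirit of McIntosh's counterexample [19];
- projection on snapshots followed by positive reweighting of elements, as used in computational mechanics [21].

An exponent of the form $\frac4\pi\arctan(\cdot)$ also occurs in planar elliptic regularity [20].

Sections II and III introduce phases and networks. Section IV gives the exact rates, and Section V treats components of arbitrary order. Section VI contains examples, and Section VII concludes. The proofs are in the appendices.

We write $\operatorname{Re}C=(C+C^*)/2$ and $\|x\|_H^2=x^*Hx$ for $H\ge0$. The *order* of a rational matrix is its McMillan degree.

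## II. Preliminaries: Phases of a Complex Matrix

A square matrix $C$ *has phases in* $[\alpha,\beta]$, where $\beta-\alpha\le\pi$, if $x^*Cx$ is nonzero and has argument in $[\alpha,\beta]$ for every $x\ne0$. Such a matrix is sectorial. It admits a decomposition [3], [4]
$$C=T_0^*\operatorname{diag}(e^{j\phi_1},e^{j\phi_2},\dots)\,T_0,\qquad \phi_i\in[\alpha,\beta],\tag{1}$$
with $T_0$ nonsingular. We also use a consequence of polarization:
$$|x^*Cx|\le\|x\|_H^2\ \text{ for all }x\quad\Longrightarrow\quad|y^*Cx|\le2\|x\|_H\|y\|_H\ \text{ for all }x,y.\tag{2}$$

## III. $N$-Port Networks

### A. Phase-Bounded Networks

Throughout, $-\pi<\alpha\le0\le\beta<\pi$ and $\beta-\alpha\le\pi$. Put
$$\theta=\frac{\beta-\alpha}2,\qquad\phi=\frac{\alpha+\beta}2,\qquad\delta=\pi-(\beta-\alpha).$$
We call $\delta$ the *phase gap*. Note that $|\phi|\le\theta$.

Let $\mathbb H=\{s\ne0:\operatorname{Re}s\ge0\}$. A real rational impedance matrix $Z$ belongs to $\mathscr Z[\alpha,\beta]$ if it has no pole in $\mathbb H$ and $s^{-2\phi/\pi}Z(s)$ has phases in $[-\theta,\theta]$ for all $s\in\mathbb H$.

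On the imaginary axis, this says that $Z(j\omega)$ has phases in $[\alpha,\beta]$ for $0<\omega<\infty$. For stable proper $Z$, this frequency-wise condition suffices. Indeed, the boundary values of $z=x^*Zx$ avoid a sector around the negative axis. By the argument principle and the open mapping theorem, $z$ avoids that sector and the origin in the open right half-plane. The maximum principle then applies to $\arg z-(2\phi/\pi)\arg s$. The definition on $\mathbb H$ also accommodates ideal inductors and capacitors.

### B. Connections

Let $Z_1,\dots,Z_m$ be components, each with any number of ports, and let $I_k,V_k$ be their current and voltage vectors. Let $I_0,V_0$ be the vectors at the $n$ external ports. A *connection* is a real subspace $\mathbf G$, imposing
$$(I_0,I_1,\dots,I_m)\in\mathbf G,\qquad(-V_0,V_1,\dots,V_m)\in\mathbf G^\perp .$$
Here $\perp$ is the Euclidean complement, and subspaces are complexified when needed. The connection is a *confluence* [1], [2] if every $I_0$ occurs in $\mathbf G$ and $(I_0,0,\dots,0)\in\mathbf G$ only for $I_0=0$.

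The scattering matrix $S$ maps $u=V_0+I_0$ to $V_0-I_0$. It equals $(Z-I)(Z+I)^{-1}$ when the connected network has an impedance matrix $Z$. Let the columns of $T$ be a basis of $\mathbf G$, and put $E=[I_n\ \ 0]^\top$ and $\mathcal A=\operatorname{diag}(I_n,Z_1,\dots,Z_m)$. Then
$$S=I-2E^\top T\,(T^\top\mathcal AT)^{-1}T^\top E.\tag{3}$$

Suppose all components lie in $\mathscr Z[\alpha,\beta]$ and $\delta>0$. Then $s^{-2\phi/\pi}\mathcal A(s)$ has phases in $[-\theta,\theta]$. Hence (3) is defined on $\mathbb H$, and $\|I_0\|\le\|u\|/\cos\theta$ there. Thus $S$ is stable and proper. Its order is at most the sum of the orders of the components. For passive components, $\|S\|_\infty\le1$.

### C. Measures of Complexity

Let $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$ be the singular values of the Hankel operator of $S$, whose rank is the order of $S$. Define
$$\operatorname{err}_r(S)=\inf\{\|S-\hat S\|_\infty:\ \hat S\text{ real rational, stable, proper, of order}\le r\}.$$
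These quantities are invariant under $s\mapsto cs$ with $c>0$, and under $s\mapsto1/s$. We recall [7] that $\sigma_1(S)\le\|S\|_\infty$ and $\|S-S(\infty)\|_\infty\le2\sum_k\sigma_k(S)$.

## IV. Connections of First-Order Networks

We begin with one kind of reactive element. The constant multiports below may be nonreciprocal.

**Theorem 4.1.** *Let $0<\psi<\pi/2$ and $\gamma=1-2\psi/\pi$. For every $n$-port connection of inductors and constant real multiports with phases in $[-\psi,\psi]$,*
$$\sum_k\sigma_k(S)^{1/\gamma}\le n,\qquad\operatorname{err}_r(S)\le9\,(n^2/r)^\gamma\quad(r\ge1).\tag{4}$$
*The same holds with capacitors in place of inductors.*

The proof is given in Appendix A. It uses (1) to place the network in an analytic family that joins networks with Hermitian dissipation to general passive networks. One inductor on each port gives equality in the first bound.

We next allow inductive and capacitive components together. A typical first-order one-port is an inductor or capacitor with series and shunt losses. The tangent of its largest absolute phase is its peak quality factor.

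**Theorem 4.2.** *Let $-\pi/2\le\alpha<0<\beta\le\pi/2$ and $\beta-\alpha<\pi$. Put*
$$\gamma=1-\frac4\pi\arctan\sqrt{\tan\frac{|\alpha|}2\,\tan\frac\beta2}.\tag{5}$$
*For every $n$-port connection of one-ports of order at most one in $\mathscr Z[\alpha,\beta]$,*
$$\sum_k\big(\sigma_k(S)/8\big)^{1/\gamma}\le2n,\qquad\operatorname{err}_r(S)\le576\,(n^2/r)^\gamma\quad(r\ge1).$$

The proof is given in Appendix B. For a symmetric interval, (5) reads $\gamma=\delta/\pi$, so the exponent is the normalized phase gap. Neither exponent can be improved.

**Theorem 4.3.** *In the setting of either Theorem 4.1 or Theorem 4.2, the following hold.*

1. *There is $c>0$, depending only on the phase bounds, such that for each $r\ge1$ some one-port connection has $\operatorname{err}_r(S)\ge c\,r^{-\gamma}$.*
2. *For each $0<q<1/\gamma$, the sum $\sum_k\sigma_k(S)^q$ is unbounded over one-port connections.*

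The proof is given in Appendix C. The extremal networks have widely separated time constants.

## V. Extensions: Components of Arbitrary Order

General members of $\mathscr Z[\alpha,\beta]$ may be nonreciprocal and non-passive. Their gains may be unbounded, and they may have arbitrarily sharp resonances. A positive phase gap still bounds the complexity of their connections, and the reduced network can be assembled from the original parts.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\delta>0$, $d\ge1$, and $\kappa=(4/\delta)^{Cd}$. Consider an $n$-port connection of any number of components of order at most $d$ in $\mathscr Z[\alpha,\beta]$. For every $0<\varepsilon\le1$, there is a connection of at most*
$$n^4\,(2/\varepsilon)^\kappa$$
*of these components, each used once, whose scattering matrix satisfies $\|S-\hat S\|_\infty\le\varepsilon$. If the original connection is a confluence, so is the new one.*

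The proof is given in Appendix D. Both the hypothesis $\delta>0$ and the rapid growth of $\kappa$ are unavoidable.

**Theorem 5.2.**

1. *If $\delta=0$, then for every $N$ there is a series connection of $N$ second-order one-ports in $\mathscr Z[\alpha,\beta]$ with $\operatorname{err}_{2N-1}(S)\ge1/3$.*
2. *If $0<\beta=-\alpha<\pi/2$, any exponent $\kappa$ for which the conclusion of Theorem 5.1 holds satisfies $\kappa\ge\frac\pi4\cot^d(\delta/4)$. This is so even for $n=1$ and one-port components.*

The proof is given in Appendix E. As a consequence of Theorem 5.1, classical passive synthesis from elements of bounded order has no analogue under a positive phase gap.

**Corollary 5.1.** *Fix $\delta>0$, $d\ge1$, and $0<t<1$. For large $N$, the function $t\big(\frac{1-s}{1+s}\big)^N$ is at distance at least $t/2$ from the scattering function of every one-port connection of components of order at most $d$ in $\mathscr Z[\alpha,\beta]$.*

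Otherwise, Theorem 5.1 would give a model of bounded order at distance less than $t$, and this model would have $N$ zeros by Rouché's theorem. The impedance of the excluded one-port has phase at most $2\arctan t$ in absolute value, which can be arbitrarily small.

## VI. Illustrative Example

The two-port $\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$ is a lossy gyrator with phases $\pm\pi/4$. By Theorem 4.1, every one-port built from such gyrators, resistors, capacitors, and transformers satisfies $\sum_k\sigma_k^2\le1$. By Theorem 4.3, no smaller power works.

For first-order one-ports, (5) gives the following rates.

| Phase interval | $\gamma$ |
|---|---|
| $[-30^\circ,30^\circ]$ | $2/3$ |
| $[-90^\circ,10^\circ]$ | $\approx0.634$ |
| $[-50^\circ,50^\circ]$ | $4/9$ |
| $[-90^\circ,45^\circ]$ | $\approx0.272$ |
| $[-80^\circ,80^\circ]$ | $1/9$ |

The second and third intervals have equal length but different exponents. Complexity comes from the interaction of inductive and capacitive components, which the product in (5) measures.

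## VII. Conclusion

A positive phase gap limits how much dynamics can be assembled from components of bounded order, whereas passivity alone does not. For the two classes of Section IV, the phase bounds give the exact worst-case rate of order reduction. For higher-order components, the number of components needed is polynomial in $n$ and $1/\varepsilon$, and the exact exponent remains open.

## Appendix A

*Proof of Theorem 4.1:* By $s\mapsto1/s$, it suffices to treat inductors. Collect the constant multiports into one block diagonal matrix $M$, decompose it as in (1), and put
$$M_\lambda=T_0^*\operatorname{diag}(e^{j\lambda\phi_i})\,T_0.$$
Let $S_\lambda$ be given by (3) with $M_\lambda$ in place of $M$, so that $S_1=S$.

If $|\operatorname{Re}\lambda|<\pi/(2\psi)$, then $\operatorname{Re}M_\lambda>0$. For $\operatorname{Re}s>0$ the network equations are therefore uniquely solvable, and $\operatorname{Re}I_0^*V_0=\sum_{k\ge1}\operatorname{Re}I_k^*V_k\ge0$. Thus $\lambda\mapsto S_\lambda$ is a holomorphic map from this strip into the unit ball of $H_\infty$.

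If $\operatorname{Re}\lambda=0$, then $M_\lambda$ is Hermitian positive definite. Put $B=T^\top E$. Then $T^\top\mathcal AT=R+sL$, where $R\ge BB^*$, $L\ge0$, and $R+L>0$. Diagonalizing $R$ and $L$ by one congruence gives
$$S_\lambda(s)=S_\lambda(\infty)-\sum_i\frac{a_i}{s+a_i}R_i,\qquad a_i>0,\quad R_i\ge0,\quad\sum_i\operatorname{tr}R_i\le2n.\tag{6}$$
The last bound holds because $\sum_iR_i=S_\lambda(\infty)-S_\lambda(0)\le2I$. The only nonzero Hankel singular value of $a/(s+a)$ is $1/2$. Hence the Hankel operator of $S_\lambda$ has trace norm at most $n$.

Fix $1<\ell<\pi/(2\psi)$. We apply the three lines theorem for Schatten norms [16, Ch. III, §13] in the following form. Suppose a bounded holomorphic operator function on $0\le\operatorname{Re}\lambda\le\ell$ has trace norm at most $n$ on the left edge and operator norm at most $1$ on the right edge. Then its singular values at $\lambda=1$ satisfy $\sum_k\sigma_k^p\le n$, where $1/p=1-1/\ell$. Letting $\ell\to\pi/(2\psi)$ proves the first bound in (4).

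For the second bound, fix an integer $k\ge1$ and put $t=(n/k)^{1/\ell}$. Poisson's formula expresses $S$ as an average of $t^{\lambda-1}S_\lambda$ over the two edges. The right edge contributes a function of norm at most $t^{\ell-1}$. By (6) and Riemann sums, the left edge contributes, up to an arbitrarily small error, a finite sum
$$D+\sum_i\frac{a_i}{s+a_i}R_i',\qquad a_i>0,\quad\sum_i\|R_i'\|\le\frac{2n}t .$$
We may take $D$ and $R_i'$ real, because $G(s)\mapsto\frac12\big(G(s)+\overline{G(\bar s)}\big)$ is a contraction that fixes $S$.

Sort the $a_i$. Divide them greedily into at most $k$ consecutive groups so that, in each group, the terms other than the last have $\sum\|R_i'\|\le2n/(tk)$. Replace every $a_i$ by the last one in its group. The result has order at most $nk$.

For $\omega\ne0$, the curve $a\mapsto a/(j\omega+a)$ is a semicircle of length $\pi/2$. The replacement therefore changes the function by at most $\pi n/(tk)$. Consequently,
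$$\operatorname{err}_{nk}(S)\le t^{\ell-1}+\frac{\pi n}{tk}=(1+\pi)(n/k)^{1-1/\ell}.$$
Let $\ell\to\pi/(2\psi)$. For $r\ge n$, take $k=\lfloor r/n\rfloor\ge r/(2n)$. For $r<n$, use $\operatorname{err}_r(S)\le1$. ∎

## Appendix B

In this appendix and the next, put
$$\rho_+=\tan\frac\beta2,\qquad\rho_-=\tan\frac{|\alpha|}2,\qquad\rho=\sqrt{\rho_+\rho_-},\qquad\psi=2\arctan\rho$$
when working in the setting of Theorem 4.2. Then (5) reads $\gamma=1-2\psi/\pi$.

*Proof of Theorem 4.2:* We find a state matrix with phases in $[-\psi,\psi]$ and apply Theorem 4.1.

**(i) Normalization.** Each component is positive real, hence a ratio of two polynomials of degree at most one with nonnegative coefficients. If it has a zero or pole at $0$ or $\infty$, its phase tends to $\pm\pi/2$, and the corresponding $\rho_\pm$ equals $1$. Making all its coefficients positive by a small perturbation then keeps it in the class.

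Both asserted bounds survive pointwise limits of contractive scattering matrices. Indeed, the Hankel operators converge weakly, their Schatten norms and ranks are lower semicontinuous, and bounded approximants form a normal family. We may therefore assume $0<Z_i(0),Z_i(\infty)<\infty$.

Positive scale factors can be absorbed in $\mathbf G$, so we may also assume $Z_i(0)Z_i(\infty)=1$. Then
$$\frac{Z_i-1}{Z_i+1}=\epsilon_i\rho_i\frac{s-a_i}{s+a_i},\qquad\epsilon_i=\pm1,\quad a_i>0,\quad0\le\rho_i<1.$$
The extreme phase of $Z_i$ is $2\epsilon_i\arctan\rho_i$, so $\rho_i\le\rho_{\epsilon_i}$.

**(ii) Realization.** Put $w_i=V_i+I_i$, $w_i'=V_i-I_i$, and $y=V_0-I_0$. The connection imposes $(-y,w)=J(-u,w')$, where the reflection $J$ in $\mathbf G^\perp$ is real, symmetric, and orthogonal. Realize the components by
$$p_i=\sqrt{\rho_i}\,w_i,\quad w_i'=\epsilon_i\sqrt{\rho_i}\,q_i,\quad\sqrt{2a_i}\,x_i=p_i-q_i,\quad\dot x_i=\sqrt{a_i/2}\,(p_i+q_i).$$
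Since all $\rho_i<1$, the algebraic equations determine $p,q,y$ from $x,u$. We obtain a real system $\dot x=-Mx+Bu$, $y=Cx+Du$, with
$$2\operatorname{Re}x^*\dot x=\|p\|^2-\|q\|^2\le\|w\|^2-\|w'\|^2=\|u\|^2-\|y\|^2.$$
Taking $u=0$ and $u=B^\top x$ gives
$$C^\top C\le2\operatorname{Re}M,\qquad BB^\top\le2\operatorname{Re}M.\tag{7}$$

**(iii) Phases of $M$.** Let $u=0$ and $x\ne0$. Then
$$x^*Mx=\tfrac12(\|q\|^2-\|p\|^2)+j\operatorname{Im}q^*p,$$
and the real part is positive. Split $p$ and $q$ into parts $p_\pm$ and $q_\pm$ according to $\epsilon_i$.

Since $J$ is symmetric, $w'^*w=q_+^*p_+-q_-^*p_-$ is real. Thus $\operatorname{Im}q_+^*p_+=\operatorname{Im}q_-^*p_-=:\mu$, and $\operatorname{Im}x^*Mx=2\mu$. Since $J$ is orthogonal, $\|w\|\le\|w'\|$, whence
$$\sum_\pm\big(\rho_\pm\|q_\pm\|^2-\|p_\pm\|^2/\rho_\pm\big)\ge0.\tag{8}$$
Put $\lambda=(1+\rho^2)/(\rho_++\rho_-)$ and $c_\pm=1-\lambda\rho_\pm$. Direct calculation gives
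$$c_\pm=\frac{\rho_\mp(1-\rho_\pm^2)}{\rho_++\rho_-}\ge0,\qquad c_++c_-=1-\rho^2,\qquad\frac\lambda{\rho_\pm}-1=\frac{c_\pm}{\rho^2}.$$
Subtracting $\lambda$ times the left side of (8), we find
$$\|q\|^2-\|p\|^2\ge\sum_\pm c_\pm\Big(\|q_\pm\|^2+\frac{\|p_\pm\|^2}{\rho^2}\Big)\ge\frac{2(1-\rho^2)}\rho|\mu|=4|\mu|\cot\psi .$$
Hence $M$ has phases in $[-\psi,\psi]$.

**(iv) Reduction to Theorem 4.1.** Let $B_1=\frac12[B\ \ C^\top]$. Connect $M$ and unit inductors through the subspace $\{(B_1^\top x,x,x)\}$. This $2n$-port has admittance $Y=B_1^\top(sI+M)^{-1}B_1$, and $S-D$ is four times a block of $Y$. Its scattering matrix $S'$ satisfies
$$F:=\tfrac12(I+S')=(I+Y)^{-1}.$$
By (7), $B_1B_1^\top\le\operatorname{Re}M$. Thus $Y^*Y\le\operatorname{Re}Y$ in the right half-plane, so $\|Y\|_\infty\le1$ and $\|F^{-1}\|_\infty\le2$.

A causal convolution is block triangular with respect to past and future, and its corner is the Hankel operator. Inverting this block matrix gives $\sigma_k(Y)\le4\sigma_k(F)$. Therefore $\sigma_k(S)\le8\sigma_k(S')$.

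If $\hat F$ is stable and $\|F-\hat F\|_\infty\le1/4$, then $\hat F^{-1}$ is stable and has the same order as $\hat F$. Moreover, $\|F^{-1}-\hat F^{-1}\|_\infty\le8\|F-\hat F\|_\infty$. Hence $\operatorname{err}_r(S)\le16\operatorname{err}_r(S')$, this being trivial when $\operatorname{err}_r(S')\ge1/2$. Theorem 4.1, applied to $S'$, completes the proof. ∎

## Appendix C

Identify $\ell^2(\mathbb Z)$ with $L^2$ of the circle $\zeta=e^{jt}$. Let $Q$ be multiplication by $j\operatorname{sgn}\sin t$. It is a real operator with $Q^\top=-Q$ and $Q^2=-I$. The operator $M=\cos\psi\,I+\sin\psi\,Q$ has phases in $[-\psi,\psi]$.

Let $P_k$ project onto the indices $i\ge k$. Let $G_k$ be the inverse of $P_kMP_k$ on the range of $P_k$, extended by zero.

**Lemma 1.** *Let $U$ be a nonzero real linear combination of $I$ and $Q$. There is $c>0$ such that, for all large $N$, some real unit vector $b$ satisfies*
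$$(-1)^k\,b^\top U(G_k-G_{k+1})Ub\ge cN^{-\gamma},\qquad0\le k\le N.$$

*Proof:* Let $g=\big(\frac{1+\zeta}{1-\zeta}\big)^{\psi/\pi}$. Both $g$ and $1/g$ lie in $H^2$ and equal $1$ at the origin. The symbol of $M$ is $g/\bar g$. Therefore
$$P_kM(\zeta^k/g)=\zeta^k=P_kM^*(\zeta^kg),$$
so $G_k\zeta^k=\zeta^k/g$ and $G_k^*\zeta^k=\zeta^kg$.

For any $y$, the vector $x=(G_k-G_{k+1})y$ lies in the range of $P_k$ and satisfies $P_{k+1}Mx=0$. It is thus a multiple of $\zeta^k/g$. The multiple is its $k$th coefficient, which is $\langle G_ky,\zeta^k\rangle=\langle y,\zeta^kg\rangle$. For real $b$, it follows that
$$b^\top U(G_k-G_{k+1})Ub=\langle b,\zeta^kU^*g\rangle\,\langle b,\zeta^kU(1/g)\rangle .$$

Let $b$ have constant modulus on the arcs $|t|\le1/N$ and $|t-\pi|\le1/N$, and vanish elsewhere. Give it the argument of $U^*g$ on the first arc and that of $U(1/g)$ on the second. Then $b(-t)=\overline{b(t)}$, so $b$ is a real sequence. Its modulus is of order $\sqrt N$.

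Since $|g|=|\cot(t/2)|^{\psi/\pi}$ and $\cos kt\ge\cos1$ on the first arc, that arc contributes at least $c_1N^{\psi/\pi-1/2}$ to the first factor. The second arc contributes $O(N^{-\psi/\pi-1/2})$. In the second factor the arcs exchange roles, and the main term has sign $(-1)^k$. Multiplying the estimates proves the lemma. ∎

*Proof of Theorem 4.3:* A subscript $L$ denotes truncation to the indices $|i|\le L$. Put $s_k=\Lambda^{-2k}$. We first let $\Lambda\to\infty$ and then $L\to\infty$. The second limit uses the fact that uniformly bounded, uniformly coercive operators that converge strongly have strongly convergent inverses.

**(i) The setting of Theorem 4.1.** Take $b$ from Lemma 1 with $U=I$. Connect $M_L$ and capacitors $1/(\Lambda^{2i+1}s)$, $|i|\le L$, through $\{(b_L^\top x,x,x)\}$. At $s=s_k$, the capacitors with $i<k$ tend to open circuits and the others to short circuits. Hence the admittance satisfies
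$$Y(s_k)\to b^\top G_kb\in[0,1/\cos\psi].$$
The inductive case follows by $s\mapsto1/s$.

**(ii) The setting of Theorem 4.2.** Suppose first that $\rho_\pm<1$. Let $z_\pm$ be any rational positive real functions with
$$z_+(\infty)=\frac1{z_+(0)}=\frac{1+\rho_+}{1-\rho_+},\qquad z_-(0)=\frac1{z_-(\infty)}=\frac{1+\rho_-}{1-\rho_-}.\tag{9}$$
For the present theorem, choose those with reflection coefficients $\pm\rho_\pm\frac{s-1}{s+1}$. They lie in $\mathscr Z[\alpha,\beta]$.

Connect the families $z_+(\Lambda^{2i+1}s)$ and $z_-(\Lambda^{2i+1}s)$, $|i|\le L$, through $\{(b_L^\top x,x,Q_Lx)\}$. The real unit vector $b$ is chosen below. With $\Sigma=2P_k-I$, we have $Y(s_k)\to b^\top x$, where
$$\Big(\frac{I+\rho_+\Sigma}{I-\rho_+\Sigma}+Q^\top\frac{I-\rho_-\Sigma}{I+\rho_-\Sigma}\,Q\Big)x=b.$$
Write $x=(I-\rho_+\Sigma)v$ and $Qx=(I+\rho_-\Sigma)w$. The equation and the compatibility of these two expressions give
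$$v+\rho_-Q\Sigma w=b/2,\qquad w+\rho_+Q\Sigma v=Qb/2.$$
Put $U_\pm=\sqrt{\rho_+}\,I\pm\sqrt{\rho_-}\,Q$ and $y_\pm=\Sigma(\sqrt{\rho_+}\,v\pm\sqrt{\rho_-}\,w)$. Then
$$(\Sigma\pm\rho Q)y_\pm=\tfrac12U_\pm b,\qquad x=\tfrac12(b-U_+y_+-U_-y_-).$$
The operators $U_\pm(\Sigma\pm\rho Q)^{-1}U_\pm$ are transposes of each other, so
$$b^\top x=\tfrac12-\tfrac12b^\top U_+(\Sigma+\rho Q)^{-1}U_+b\le\tfrac12+\tfrac1{1-\rho}.\tag{10}$$

Let $W=(I-\rho Q)^{-1}$. Then $M=W(I+\rho Q)$ and $I+M=2W$. Direct multiplication gives
$$W(\Sigma+\rho Q)=MP_k-(I-P_k),\qquad\big(MP_k-(I-P_k)\big)^{-1}=(I+M)G_k-I.$$
Thus $(\Sigma+\rho Q)^{-1}=2WG_kW-W$. Up to a constant independent of $k$, we obtain $b^\top x=-b^\top UG_kUb$ with $U=U_+W$. Take $b$ from Lemma 1 for this $U$.

If one of $\rho_\pm$ equals $1$, choose $N$ and $b$ first and then decrease that parameter slightly. This is allowed because the expression in (10) is continuous in $\rho_\pm$ while $\rho<1$.

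**(iii) The approximation error.** In both settings, $S=(1-Y)/(1+Y)$ and the values $Y(s_k)$ lie in a fixed bounded subset of $[0,\infty)$. For large $L$ and $\Lambda$, the differences $S(s_k)-S(s_{k+1})$, $0\le k\le N$, therefore alternate in sign and have modulus at least $c'N^{-\gamma}$.

If $\|S-\hat S\|_\infty<c'N^{-\gamma}/2$, the differences of $\hat S$ also alternate. Its derivative then has at least $N$ positive zeros. The derivative of a nonconstant rational function of order $r$ has fewer than $2r$ zeros. Taking $N=2r+N_0$, with $N_0$ large enough for Lemma 1, proves part 1.

**(iv) The singular values.** Fix $N$ and a large $L$. As $\Lambda\to\infty$, the functions $S(\Lambda^{-2k-1}s)$ converge boundedly in the open right half-plane to a function $h_k$. Its order is at most two, since only the components with index $k$ remain dynamic. Also $|h_k(\infty)-h_k(0)|\ge c'N^{-\gamma}$, so $\sigma_1(h_k)\ge c'N^{-\gamma}/4$.

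Take leading singular vectors of the Hankel operator of each $h_k$ and undo the time scaling. Unitary dilations tend weakly to zero as their ratio tends to $0$ or $\infty$. The resulting left and right systems are therefore asymptotically orthonormal. For $q\ge1$, the $\ell^q$ norm of the diagonal of an operator between orthonormal systems is at most its Schatten $q$-norm. Hence
$$\liminf_{\Lambda\to\infty}\sum_k\sigma_k(S)^q\ge N\,(c'N^{-\gamma}/4)^q.$$
This is unbounded in $N$ if $q<1/\gamma$. The case $q<1$ follows from $\sigma_k\le1$. ∎

## Appendix D

By $s\mapsto1/s$, we may assume $\phi\le0$. Fix a compact band $\Omega=[\omega_-,\omega_+]\subset(0,\infty)$ containing $1$. We write $f\lesssim g$ for $f\le(4/\delta)^{Cd}g$ with $C$ absolute. The first lemma dominates each component by a decreasing Hermitian function of frequency.

**Lemma 2.** *There is $K=(4/\delta)^{Cd}\ge1/\cos\theta$ with the following property. Let $Z\in\mathscr Z[\alpha,\beta]$ have order at most $d$, and put $A_\omega=e^{-j\phi}Z(j\omega)$. There is a continuous Hermitian function $H_\omega$ on $\Omega$ such that, for all $x$ and all $a\le b$,*
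$$H_\omega\le K\operatorname{Re}A_\omega,\qquad|x^*A_\omega x|\le x^*H_\omega x,\qquad|x^*(A_a-A_b)x|\le x^*(H_a-H_b)x.\tag{11}$$

*Proof:* Fix $x\ne0$ and put $z=x^*Zx$ and $P_\omega=\operatorname{Re}A_\omega$. The function $z$ has at most $d$ finite zeros and $d$ finite poles. Denote them collectively by $c_i$. They satisfy $\operatorname{Re}c_i\le0$.

**(i) Magnitudes.** For $s=\xi+j\omega$, let $\ell=\xi\,\partial_\xi\log|z(s)|$, and put $\epsilon=\delta/\pi$. The Schwarz–Pick lemma for the strip-valued function $\log(s^{-2\phi/\pi}z)$ gives
$$\Big|\ell-\frac{2\phi}\pi\operatorname{Re}\frac\xi s\Big|\le\frac{2\theta}\pi=1-\epsilon.\tag{12}$$
We also have $\ell=\operatorname{Re}\sum_i\pm\xi/(s-c_i)$. With $r_i=|c_i-j\omega|$, each term is within $\min(\xi/r_i,r_i/\xi)$ of an integer.

If $|\ell-m|\le1-\epsilon/2$ for an integer $m$, then $|\ell-m|\le(2/\epsilon)\operatorname{dist}(\ell,\mathbb Z)$. In that case
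$$|\ell-m|\le\chi(\xi):=\sum_i\min\Big(1,\frac{2\xi}{\epsilon r_i},\frac{2r_i}{\epsilon\xi}\Big),\qquad\int_0^\infty\chi\,\frac{d\xi}\xi\le4d\Big(1+\log\frac2\epsilon\Big).$$

For $\omega=0$, (12) gives $-2+\epsilon\le\ell\le1-\epsilon$, and so $-1-\chi\le\ell\le\chi$. Integration shows that $|z(\xi')|\lesssim|z(\xi)|$ and $\xi|z(\xi)|\lesssim\xi'|z(\xi')|$ for $\xi\le\xi'$.

For $\omega>0$ and $\xi\le\epsilon\omega/2$, (12) gives $|\ell|\le1-\epsilon/2$, and so $|\ell|\le\chi$. Thus $|z(j\omega)|$ is comparable to $|z(j\omega+\epsilon\omega/2)|$. From the latter point to the real point $\omega$, each factor $|s-c_i|$ changes by a ratio of at most $1+3/\epsilon$. Since $\cos\theta\ge\epsilon$, the numbers $x^*P_\omega x$, $|z(j\omega)|$, and $|z(\omega)|$ are all comparable in the sense of $\lesssim$. Consequently,
$$\min(1,r/\omega)\,P_r\lesssim P_\omega\qquad(r,\omega>0).\tag{13}$$

**(ii) Derivatives.** Let $\mathcal R$ consist of $\omega_\pm$ and the nonzero moduli of the poles of $Z$. For $r\in\mathcal R$, put $J_r=[r/4,4r]$.

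Suppose $\omega\in\Omega$ lies in no $J_r$, and let $a<\omega<b$ be its neighbors in $\mathcal R$. Consider the circles $|s|=\varrho$ with $\varrho=2a$ or $\varrho=b/2$. On them, each zero satisfies $|s-c_i|\le\sqrt2|\varrho-c_i|$ and each pole satisfies $|\varrho-c_i|\le3|s-c_i|$. Thus $|z(s)|\lesssim|z(\varrho)|$. Cauchy's formula on the annulus between these circles gives
$$|z'(j\omega)|\lesssim\frac a{\omega^2}x^*P_ax+\frac1bx^*P_bx\le2\sum_{r\in\mathcal R}\frac r{r^2+\omega^2}\,x^*P_rx.$$

Now consider an interval $J_r$. The entries of $Z$ lie in the space $\{p/q:\deg p\le d\}$, where $q$ is their least common denominator. Choose $d+1$ nodes $\omega_i\in J_r$ that maximize the modulus of the interpolation determinant for this space. Then $Z(j\omega)=\sum_iZ(j\omega_i)l_{r,i}(\omega)$, with $|l_{r,i}|\le1$ on $J_r$. The real and imaginary parts of $l_{r,i}$ are rational of degree at most $2d$, so $\int_{J_r}|l_{r,i}'|\le8d$. By (13),
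$$|z'(j\omega)|\lesssim x^*P_rx\sum_i|l_{r,i}'(\omega)|\qquad(\omega\in J_r).$$

Put $v_r(\omega)=r/(r^2+\omega^2)+\mathbf 1_{J_r}(\omega)\sum_i|l_{r,i}'(\omega)|$. These functions do not depend on $x$. For some $K_1\lesssim1$ and all $\omega\in\Omega$, we have shown that
$$|z'(j\omega)|\le K_1\sum_{r\in\mathcal R}v_r(\omega)\,x^*P_rx,\qquad\int_\omega^\infty v_r\lesssim\min(1,r/\omega).$$
Define
$$H_\omega=\frac{P_{\omega_+}}{\cos\theta}+K_1\sum_{r\in\mathcal R}P_r\int_\omega^{\omega_+}v_r.$$
Integration gives the last two inequalities in (11), and (13) gives the first. ∎

From now on, $A_\omega=e^{-j\phi}\mathcal A(j\omega)$ refers to the whole network. Let $H_\omega$ be block diagonal, with first block $I_n$ and the other blocks from Lemma 2. Then (11) still holds.

Put $X_\omega=T(T^\top A_\omega T)^{-1}T^\top E$. It is the unique matrix with columns in $\mathbf G$ such that
$$y^*(A_\omega X_\omega-E)=0\qquad\text{for all }y\in\mathbf G,\tag{14}$$
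and $S(j\omega)=I-2e^{-j\phi}E^\top X_\omega$. For $a\le b$, define
$$\mathcal E(a,b)=X_a^*(H_a-H_b)X_a+(X_a-X_b)^*H_b(X_a-X_b)\ge0.$$

**Lemma 3.** *If $a\le\omega\le b$, then $\|S(j\omega)-S(ja)\|\le6K\|\mathcal E(a,b)\|^{1/2}$.*

*Proof:* For a unit vector $u$, put $x_\omega=X_\omega u$ and $y=x_a-x_\omega$. By (14),
$$y^*A_\omega y=y^*(A_\omega-A_b)x_a+y^*A_b(x_a-x_b).$$
By (2), (11), and the monotonicity of $H$,
$$K^{-1}\|y\|_{H_\omega}^2\le2\|y\|_{H_\omega}\big(\|x_a\|_{H_a-H_b}+\|x_a-x_b\|_{H_b}\big)\le2\sqrt2\,\|y\|_{H_\omega}\|\mathcal E(a,b)\|^{1/2}.$$
The claim follows from $\|E^\top y\|\le\|y\|_{H_\omega}$. ∎

The next lemma is the key step. It transfers Rayleigh's monotonicity law to phase-bounded networks by analytic continuation.

**Lemma 4.** *Let $\eta=1/(8K^2)$ and $\nu=\log(1+\eta)/\log(1+1/\eta)$. For any $N$ intervals $[a_i,b_i]\subset\Omega$ with disjoint interiors,*
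$$\min_i\|\mathcal E(a_i,b_i)\|\le\eta^{-2}(n/N)^\nu.$$

*Proof:* Suppressing $\omega$, define
$$B=H-\frac AK,\qquad D=\frac{B-\eta^2B^*}{1-\eta^4},\qquad A^\zeta=H-\zeta D-\frac{\eta^2}\zeta D^*$$
on the annulus $\eta\le|\zeta|\le1+\eta$. Define $X^\zeta$ and $\mathcal E^\zeta$ from $A^\zeta$, keeping $H$ fixed. Since $D+\eta^2D^*=B$, we have $A^1=A/K$ and $\mathcal E^1=K^2\mathcal E$.

If $\|x\|_H=1$, then (11) gives $|x^*Bx|^2\le1-K^{-2}$. Hence $|x^*Dx|\le(1-4\eta)/(1-\eta^2)$. On the annulus, $|\zeta|+\eta^2/|\zeta|\le1+\eta+\eta^2$, so $\operatorname{Re}A^\zeta\ge3\eta H$. Therefore $X^\zeta$ is holomorphic, and (14) gives $\|X^\zeta u\|_H\le\|u\|/(3\eta)$. It follows that $\|\mathcal E^\zeta(a,b)\|\le\eta^{-2}$.

On $|\zeta|=\eta$, the matrix $A^\zeta=H-2\operatorname{Re}(\zeta D)$ is Hermitian. By (11), $|x^*(D_a-D_b)x|\le3x^*(H_a-H_b)x$. Since $\eta\le1/8$,
$$A^\zeta\ge\tfrac34H,\qquad A_a^\zeta-A_b^\zeta\ge\tfrac14(H_a-H_b).$$
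Put $F_\omega=E^\top X_\omega^\zeta$, so that $0\le F_\omega\le\frac43I$. Expanding and using (14) gives, with superscripts omitted,
$$X_a^*(A_a-A_b)X_a+(X_a-X_b)^*A_b(X_a-X_b)=F_b-F_a.$$
Thus $F$ is increasing and $\mathcal E^\zeta(a,b)\le4(F_b-F_a)$. Taking traces and telescoping yields
$$\sum_i\|\mathcal E^\zeta(a_i,b_i)\|\le16n/3\le\eta^{-2}n.$$

Choose unit vectors $u_i$ attaining $\|\mathcal E(a_i,b_i)\|$, and set
$$f(\zeta)=\frac1N\sum_i\log u_i^*\mathcal E^\zeta(a_i,b_i)u_i.$$
Each term is the logarithm of the squared norm of a holomorphic vector, so $f$ is subharmonic. It is at most $\log\eta^{-2}$ on the outer circle. By the arithmetic–geometric mean inequality, it is at most $\log(\eta^{-2}n/N)$ on the inner circle. The inner circle has harmonic measure $\nu$ at $\zeta=1$, and the claim follows. ∎

*Proof of Theorem 5.1:* Put $\tau=(\varepsilon/(12K))^2$. Starting at $\omega_-$, choose each next grid point as the first frequency at which $\|\mathcal E\|$, measured from the previous point, reaches $\tau$. Stop also at $1$ and $\omega_+$. By Lemma 4 and $\nu\ge\eta^2/2$, the number of grid points satisfies
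$$N\le n(\eta^2\tau)^{-1/\nu}+3\le n(2/\varepsilon)^{C'K^5}$$
with $C'$ absolute.

Let $X_{k,\omega}$ and $A_{k,\omega}$ be the blocks belonging to component $k\ge1$. Associate with this component the following data:

- the matrices $X_{k,a}^*A_{k,b}X_{k,b}$ and $X_{k,a}^\top A_{k,b}X_{k,b}$, for all grid points $a,b$;
- its additive contribution to $\mathcal E(a,b)$, for consecutive grid points $a,b$.

These data form a real vector of dimension at most $5n^2N^2$. By Carathéodory's theorem for cones, the sum of these vectors is a combination of at most $5n^2N^2$ of them, with weights $w_k>0$. Keep these components. Their number is at most $n^4(2/\varepsilon)^\kappa$ for a suitable absolute constant in $\kappa$.

For each grid point $a$, form $\hat X_a$ from the external block of $X_a$ and the retained blocks $\sqrt{w_k}X_{k,a}$. Let $\hat{\mathbf G}$ be spanned by the real and imaginary parts of all their columns. Let $\hat A$ and $\hat E$ be the corresponding matrices for the retained components. The preserved data and (14) give
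$$\hat X_a^*(\hat A_b\hat X_b-\hat E)=0=\hat X_a^\top(\hat A_b\hat X_b-\hat E).$$
Hence $\hat X_b$ is the exact solution of the new network at each grid point $b$. The two networks thus have the same scattering matrix on the grid and the same $\mathcal E$ on each grid interval. Lemma 3, applied to both, gives $\|S(j\omega)-\hat S(j\omega)\|\le12K\sqrt\tau=\varepsilon$ on $\Omega$.

Now let $\Omega$ increase to $(0,\infty)$. Along a subsequence, the retained set is fixed and $\hat{\mathbf G}$ converges in a Grassmannian. At each fixed frequency, (3) is continuous in the subspace. The limit connection therefore satisfies $\|S-\hat S\|_\infty\le\varepsilon$ and $\hat S(j)=S(j)$.

Finally, suppose $I_0=0$ or $V_0=0$ at $s=j$. Then $\sum_{k\ge1}I_k^*Z_kI_k=I_0^*V_0=0$, so all component currents vanish. Thus $S(j)u=u$ exactly when $Eu\in\mathbf G^\perp$, and $S(j)u=-u$ exactly when $Eu\in\mathbf G$. A connection is therefore a confluence exactly when neither $1$ nor $-1$ is an eigenvalue of $S(j)$. This property passes to $\hat{\mathbf G}$. ∎

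## Appendix E

*Proof of Theorem 5.2:*

**Part 1.** Here $\theta=\pi/2$ and $|\phi|<\pi/2$. Put $a=\cos\phi$, $b=-\sin\phi$, and
$$z_t(s)=2t\Big(1+\frac{as+b}{s^2+2ts+1}\Big),\qquad t>0.$$
For $\omega>0$,
$$\frac{\operatorname{Re}\big(e^{-j\phi}z_t(j\omega)\big)}{2t}=a+\frac{ab(1-\omega)(1-\omega^2)+2t\omega(b^2+a^2\omega)}{(1-\omega^2)^2+4t^2\omega^2}\ge a(1-|b|)>0.$$
Thus $z_t\in\mathscr Z[\alpha,\beta]$. As $t\to0$, we have $z_t(j)\to e^{j\phi}$, while $z_t(j\omega)\to0$ for positive $\omega\ne1$.

Let $Z(s)=\sum_{k=1}^Nz_t(s/k)$ with $t$ small. Then $|1+S(j\omega)|$ exceeds $0.9$ at $\omega=1,\dots,N$ and is below $0.1$ at $\omega=\frac12,\frac32,\dots,N+\frac12$. If $\|S-\hat S\|_\infty\le1/3$, the equation $|1+\hat S(j\omega)|^2=1/4$ has at least $2N$ positive solutions. It is a nontrivial polynomial equation in $\omega^2$ whose degree is at most the order of $\hat S$. That order is therefore at least $2N$.

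**Part 2.** Fix $0<\beta'<\beta$, and let $z$ have reflection coefficient $\tan(\beta'/2)\frac{s-1}{s+1}$. Its phase lies in $[0,\beta']$ and tends to zero at both ends of the frequency axis. For large $R$, both
$$z_+(s)=\prod_{i=1}^dz(R^is)\qquad\text{and}\qquad z_-=1/z_+$$
therefore belong to $\mathscr Z[-\beta,\beta]$. They have order at most $d$ and satisfy (9) with $\rho_\pm=(\Gamma-1)/(\Gamma+1)$, where $\Gamma=\tan^d(\pi/4+\beta'/2)$.

Steps (ii) and (iii) of Appendix C now give one-port connections with $\operatorname{err}_r(S)\ge cr^{-\gamma}$, where
$$\gamma=1-\frac4\pi\arctan\frac{\Gamma-1}{\Gamma+1}=\frac4\pi\arctan\frac1\Gamma\le\frac4{\pi\Gamma}.$$
A connection of $m$ of these components has order at most $md$. Applying the conclusion of Theorem 5.1 with $\varepsilon=cr^{-\gamma}/2$ forces $d(4r^\gamma/c)^\kappa>r$ for all large $r$. Hence $\kappa\ge1/\gamma\ge\pi\Gamma/4$. Letting $\beta'\to\beta$ gives $\Gamma\to\cot^d(\delta/4)$. ∎
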